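# A SHARP THRESHOLD FOR GLOBALLY MINIMIZING AVERAGED FORWARD-BACKWARD ENVELOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The personalized federated model pFedFBE minimizes an average of forward-backward envelopes (FBEs). For one convex client, every stationary point of the FBE is a global minimizer. We ask when this survives averaging. Suppose that the losses are $\mu$-strongly convex and $L$-smooth, with $\rho$-Lipschitz Hessians and gradient heterogeneity $\gamma$, and that the envelope parameter satisfies $\lambda\ge2L$. We show that the exact threshold is $\lambda_c=\mu+\rho\gamma/\mu$. Above it, the model has a unique stationary point for every convex regularizer, and gradient descent converges linearly. Below it, two clients can create exponentially many spurious local minimizers, and global minimization needs exponentially many queries in the dimension. In the hard regime we determine, up to constants, both the worst error of a local minimizer and the best error attainable with subexponentially many queries.

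## 1 INTRODUCTION

In federated composite optimization (Yuan et al., 2021), $N$ clients hold smooth losses $f_i$ and share a convex regularizer $h$, such as a sparsity penalty or a constraint. When their data differ, one often wants a separate model for each client. The method pFedMe (T Dinh et al., 2020) obtains such models from Moreau envelopes, whose evaluation requires an inner solver. The paper *Personalized Federated Composite Learning with Forward-Backward Envelopes*, cited below as (pFedFBE), avoids the inner solver through the model

$$\min_{w\in\mathbb R^d}F(w):=\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w):=\min_\theta\ f_i(w)+\langle\nabla f_i(w),\theta-w\rangle+h(\theta)+\frac\lambda2\|\theta-w\|^2. \tag{1}$$

Its analysis bounds the gradient norm of $F$. We ask whether (1) can be solved globally when all clients are strongly convex.

The FBE was introduced in (Patrinos and Bemporad, 2013), and two cases of our question are understood. If $N=1$, stationary points are global minimizers even though the FBE may be nonconvex (Stella et al., 2017). If the losses are convex quadratics, every $F_i$ is convex (Patrinos et al., 2014; Giselsson and Fält, 2018). Neither argument covers several nonquadratic clients.

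The closest result that we know concerns a different objective, that of model-agnostic meta-learning with inner step $1/\lambda$ and no regularizer. Under assumptions like ours, Xu et al. (2021) prove uniqueness of its critical point when $\lambda\ge4L$ and $\lambda>8(3+2\sqrt{L/\mu})\rho\gamma/\mu$. We borrow their idea of establishing positive curvature only where the gradient is small. Related work includes a convexity condition under bounded gradients (Finn et al., 2019) and nonconvex examples for implicit meta-learning (Mishchenko et al., 2023). These works give neither an exact threshold nor a query lower bound.

**Our Contributions.** Define

$$\kappa=\frac L\mu,\qquad \tau=\frac{\rho\gamma}{\mu(\lambda-\mu)},\qquad \Delta=\frac{\mu\gamma^2}{\lambda^2},$$

so that $\tau<1$ exactly when $\lambda>\lambda_c$. For $\lambda\ge2L$, we obtain the following worst-case values of $F(w)-\min F$.

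| Regime | Worst stationary point | Best attainable with $2^{o(d)}$ queries |
|---|---|---|
| $\tau<1$ | $0$ | arbitrarily small |
| $\tau>1$ | $\Theta(\min\{\tau^2,\kappa^2\}\Delta)$ | $\Theta(\min\{\tau^2,\kappa\}\Delta)$ |

The upper constants are absolute. The lower constants are uniform when $\tau$ and $\kappa$ stay bounded away from $1$.

- We prove global linear convergence for $\lambda>\lambda_c$. The condition involves no constant of $h$, so hard constraints are allowed.
- We prove an exponential lower bound for every $2L\le\lambda<\lambda_c$. It holds for two clients and for randomized algorithms with access to Hessians and exact proximal maps of the losses.
- We match this bound. For $\tau\le\sqrt\kappa$, any stationary point has the optimal order of error. For larger $\tau$, the optimal order is attained by solving the Moreau model instead of (1).

**Notations.** We write $\mathbb E_i$ for the average over clients, $f=\mathbb E_if_i$ and $F^*=\inf F$. Vectors carry the Euclidean norm. Matrices and higher derivatives carry the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate any further dependence. No such constant depends on $d$.

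## 2 GLOBAL MINIMIZATION OF AVERAGED ENVELOPES

### 2.1 PROBLEM FORMULATION

The inner minimizer in (1) is the personalized model $\theta_i(w)=\operatorname{prox}_{h/\lambda}(w-\nabla f_i(w)/\lambda)$. We measure the amount of personalization by

$$r_i(w)=\theta_i(w)-w,\qquad R(w)=\big(\mathbb E_i\|r_i(w)\|^2\big)^{1/2}.$$

For $h=0$, the objective reduces to

$$F=\mathbb E_i\Big[f_i-\frac1{2\lambda}\|\nabla f_i\|^2\Big]. \tag{2}$$

An algorithm knows $h$ and the problem parameters, and learns about the losses by *queries*. A query names a client $i$ and a point $w$. It returns either $(f_i(w),\nabla f_i(w),\nabla^2f_i(w))$ or $\operatorname{prox}_{\alpha f_i}(w)$ for a chosen $\alpha>0$. Our algorithms use only the first kind.

### 2.2 ALGORITHMS

The first method is pFedFBE with full batches, full participation, one local step and an adaptive learning rate:

$$w_{k+1}=w_k-\frac{\nabla F(w_k)}{\lambda+\rho R(w_k)}. \tag{3}$$

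The second applies the proximal gradient method to the jointly convex form of the Moreau model,

$$J(w,\theta)=\mathbb E_i\Big[f_i(\theta_i)+h(\theta_i)+\frac\lambda2\|\theta_i-w\|^2\Big].$$

Starting from $w_0$ and $\theta_i=\theta_i(w_0)$, it performs the simultaneous updates

$$w\leftarrow\tfrac23w+\tfrac13\mathbb E_i\theta_i,\qquad \theta_i\leftarrow\operatorname{prox}_{h/(3\lambda)}\Big(\tfrac23\theta_i+\tfrac13w-\tfrac1{3\lambda}\nabla f_i(\theta_i)\Big). \tag{4}$$

Both methods use one query per client in each round.

## 3 CONVERGENCE

The following conditions are in force throughout.

**Assumption 1** *Let $0<\mu<L\le\lambda/2$ and $\rho,\gamma>0$.*

(A1) *The function $h$ is proper, closed and convex.*

(A2) *Each $f_i$ is $C^2$, satisfies $\mu I\preceq\nabla^2f_i\preceq LI$, and has a $\rho$-Lipschitz Hessian.*

(A3) *For all $w$, we have $V(w):=\mathbb E_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma^2$.*

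Compared with (pFedFBE), we add strong convexity and replace $\lambda>L$ by $\lambda\ge2L$. We need no bounds on gradients or subgradients. We also abbreviate

$$s=\gamma/\lambda,\qquad m=\mu(1-\mu/\lambda)\in[\mu/2,\mu],\qquad\text{so that}\quad\tau=\rho s/m,\quad\Delta=\mu s^2.$$

**Proposition 1** *(Stella et al., 2017, Theorem 2.6) Each $F_i$ is $C^1$, with $\nabla F_i(w)=-(\lambda I-\nabla^2f_i(w))r_i(w)$.*

Our first lemma compares values of an envelope at two arbitrary points. The regularizer enters the error bounds only through $r_i(w)$.

**Lemma 1** *For $w,u\in\mathbb R^d$, set*

$$q_i=f_i(w+u)-f_i(w)-\langle\nabla f_i(w),u\rangle,\quad v_i=\nabla f_i(w+u)-\nabla f_i(w),\quad E_i=v_i-\nabla^2f_i(w)u.$$

*Then*

$$q_i-\frac{\|v_i\|^2}{2\lambda}\le F_i(w+u)-F_i(w)-\langle\nabla F_i(w),u\rangle-\langle E_i,r_i(w)\rangle\le\frac\lambda2\|u\|^2, \tag{5}$$

$$\|E_i\|\le\min\Big\{L\|u\|,\ \frac\rho2\|u\|^2,\ 2\sqrt{\rho\|u\|q_i}\Big\}. \tag{6}$$

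Thus personalization costs at most $\rho R(w)$ in curvature. The next lemma controls $R$, and its last inequality supplies the exact constant in the threshold.

**Lemma 2** *For all $w$, we have $R(w)\le2s+2\|\nabla F(w)\|/\lambda$. At stationary points, $R(w)^2\le4s^2/3$. If $\tau\le1$, then*

$$R(w)\le s+2\|\nabla F(w)\|/\lambda\qquad\text{for all }w. \tag{7}$$

These estimates give guarantees on both sides of the threshold.

**Theorem 1** *For every value of $\tau$, the function $F$ is coercive and the following hold.*

(i) *For all $w$,*
$$F(w)-F^*\le\frac8\mu\big(\|\nabla F(w)\|+8\mu s\min\{\tau,\kappa\}\big)^2.$$
*In particular, stationary points have error at most $512\min\{\tau^2,\kappa^2\}\Delta$.*

(ii) *For all $(w,\theta)$, we have $F(w)-F^*\le J(w,\theta)-\min J+\frac23\kappa\Delta$.*

(iii) *Error at most $648\min\{\tau^2,\kappa\}\Delta$ is reached by (3) if $\tau^2\le\kappa$, and by (4) otherwise. The number of rounds is bounded in terms of $\mu,L,\rho,\gamma,\lambda$ and $F(w_0)-F^*$ alone.*

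Above the threshold, the error floor disappears.

**Theorem 2** *If $\lambda>\mu+\rho\gamma/\mu$, then $F$ has exactly one stationary point. With $\nu=c\mu(1-\tau)^4$,*

$$\|\nabla F(w)\|^2\ge\nu\,(F(w)-F^*)\qquad\text{for all }w. \tag{8}$$

*The errors $\varepsilon_k=F(w_k)-F^*$ of method (3) satisfy*

$$\varepsilon_k\le\Big(1-\frac{\nu}{4\lambda+4\rho\sqrt{\nu\varepsilon_0}/\lambda}\Big)^k\varepsilon_0 .$$

**Remark.** Theorem 1(i) and (8) hold pointwise. They therefore turn any bound on $\mathbb E\|\nabla F\|^2$ for a stochastic federated method into a bound on its expected global error.

At $\lambda=\lambda_c$, every positive accuracy is still reachable in a dimension-free number of rounds. Indeed, let $\widetilde F$ be the model with a slightly larger parameter $\lambda'$. Then $F\le\widetilde F\le F+(\lambda'-\lambda)R^2/2$, so (7) gives $\min\widetilde F\le F^*+(\lambda'-\lambda)s^2/2$. Theorem 2 applies to $\widetilde F$.

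## 4 HARD INSTANCES

All instances below have two losses $f_\pm$ and $h=0$. Replacing $f_i(w)$ by $f_i(sw)/\Delta$ and $\lambda$ by $\lambda/\mu$ replaces $F(w)$ by $F(sw)/\Delta$. In Lemmas 3–5 we may therefore normalize

$$\mu=s=\Delta=1,\qquad L=\kappa,\qquad\gamma=\lambda\ge2\kappa,\qquad\rho=m\tau\ge\tau/2. \tag{9}$$

We use the classical device of hiding a well in one of many disjoint balls (Nemirovski and Yudin, 1983). The difficulty is to produce the wells in $F$ while both losses satisfy Assumption 1 on all of $\mathbb R^d$.

Let $d\ge2$, write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathcal D=\{x=0,\ \|y\|\le1\}$. Comparing volumes for a maximal separated set gives $M=2^{d-1}$ points $z_j\in\frac34\mathcal D$ at mutual distances at least $3/8$. The closed balls $B_j\subset\mathbb R^d$ of radius $1/8$ around them are disjoint and lie inside the unit ball.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For $t\in[0,1]^M$, put

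$$\psi_t(z)=\sum_{j=1}^Mt_j\,\chi(24\|z-z_j\|).$$

Its derivatives through order three are bounded by $C$, and $x\,\partial_x\psi_t\le0$.

A *well family of depth $H$* is a family of pairs $f_\pm^t$ that satisfy Assumption 1 and the following two conditions.

(W1) There are $\ell>0$ and $b\in\mathbb R$, independent of $t$, such that the objective $F^t$, rescaled as $\widehat F_t(z)=(F^t(\ell z)-b)/H$, satisfies
$$\widehat F_t\ge-\psi_t-\tfrac1{10}\ \text{ on }\mathbb R^d,\qquad\widehat F_t\le-\psi_t+\tfrac1{10}\ \text{ on }\mathcal D.$$

(W2) For each client, the $M$ functions $f_\pm^{\mathbf e_j}-f_\pm^0$ have disjoint compact supports. Here $\mathbf e_j$ is the $j$-th coordinate vector.

### 4.1 WELLS JUST BELOW THE THRESHOLD

The cubic $\frac12x\|y\|^2-\frac16x^3$ has a $1$-Lipschitz Hessian, and its $x$-derivative has unit curvature in all $d-1$ directions $y$. Through the squared gradient in (2), it can cancel the strong convexity in all those directions at once.

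**Lemma 3** *If $\min\{\tau,\kappa\}\ge1+\delta$ with $0<\delta\le1$, there is a well family of depth $H\ge c_\delta$.*

### 4.2 WELLS OF OPTIMAL DEPTH

Deeper wells come from losses containing a term $x^2a(y)$. Such a term can be convex, while its envelope contains a negative multiple of $a(y)$.

**Lemma 4** *There is an absolute constant $K_0$ such that, if $K:=\min\{\tau^2,\kappa\}\ge K_0$, there is a well family of depth $H\ge cK$.*

### 4.3 A LOGISTIC EXAMPLE

Local minimizers with the largest order of error already arise from one logistic term on the line.

**Lemma 5** *Suppose that $k:=\min\{\tau,\kappa\}/50\ge16$. The losses*

$$f_+(x)=\tfrac12x^2+\lambda x,\qquad f_-(x)=\tfrac12x^2-\lambda x+\tfrac k{16}\log\big(1+e^{16(x+2k)}\big)$$

*satisfy Assumption 1, and $F$ has a local minimizer with error at least $k^2/8$.*

### 4.4 LOWER BOUNDS

Undoing the normalization gives the converse to Theorems 1 and 2.

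**Theorem 3** *Fix parameters as in Assumption 1 with $\min\{\tau,\kappa\}\ge1+\delta$, where $0<\delta\le1$. Put $\varepsilon=c_\delta\min\{\tau^2,\kappa\}\Delta$. For every $d\ge2$, the following hold with $N=2$ and $h=0$.*

(i) *A randomized algorithm that returns a point of error at most $\varepsilon$ with probability at least $1/2$ on every instance needs at least $2^{d-2}-1$ queries in the worst case.*

(ii) *Some instance has at least $2^{d-1}-1$ local minimizers of error greater than $\varepsilon$, in distinct wells.*

(iii) *Some instance has a local minimizer of error at least $c_\delta\min\{\tau^2,\kappa^2\}\Delta$.*

**Remark.** The instances in (i) have $F(0)-F^*$ bounded independently of $d$, so they match Theorem 1(iii).

The theorem also holds for $h=\alpha\|\cdot\|_1$ with any $\alpha>0$. Replace $f_i(w)$ by $f_i(w-a\mathbf 1)-\alpha\langle\mathbf 1,w\rangle$. We have $\|\theta\|_1\ge\langle\mathbf 1,\theta\rangle$, with equality on the positive orthant. Hence the new objective at $w+a\mathbf 1$ is at least $F(w)$, with equality on any prescribed bounded set once $a$ is large.

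Finally, let $\mu\downarrow0$ with the other parameters fixed. For merely convex clients, every finite $\lambda\ge2L$ then has an exponential barrier at error $cL\gamma^2/\lambda^2$, and local minimizers can have arbitrarily large error.

## 5 CONCLUSION

Under Assumption 1, averaged FBEs can be minimized to arbitrary accuracy at a dimension-free query cost exactly when $\lambda\ge\mu+\rho\gamma/\mu$. For smaller $\lambda$, the best error attainable at subexponential cost has order $\min\{\tau^2,\kappa\}\Delta$. We have not treated the range $L<\lambda<2L$, nor determined the optimal dependence of the constants on $\tau$ as $\tau\to1$. The exponential lower bounds use the operator norm in (A2), and we do not claim them for the Frobenius norm.

## REFERENCES

C. Finn, A. Rajeswaran, S. Kakade, and S. Levine. Online meta-learning. *ICML*, 2019.

P. Giselsson and M. Fält. Envelope functions: Unifications and further properties. *J. Optim. Theory Appl.*, 2018.

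G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.

K. Mishchenko, S. Hanzely, and P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.

P. Patrinos, L. Stella, and A. Bemporad. Forward-backward truncated Newton methods for convex composite optimization. Preprint, 2014.

(pFedFBE) *Personalized Federated Composite Learning with Forward-Backward Envelopes*. Manuscript.

L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, 2017. arXiv:1604.08096.

M. Struwe. *Variational Methods*, 4th edition. Springer, 2008.

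C. T Dinh, N. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.

R. Xu, L. Chen, and A. Karbasi. Meta learning in the continuous time limit. *AISTATS*, 2021. arXiv:2006.10921.

H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *ICML*, 2021.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

Fix a client and write $\theta=\theta_i(w)$ and $r=r_i(w)$. Optimality gives $\xi:=-\nabla f_i(w)-\lambda r\in\partial h(\theta)$, so

$$D(z):=h(\theta+u+z)-h(\theta)-\langle\xi,u+z\rangle\ge0.$$

Write the inner variable of $F_i(w+u)$ as $\theta+u+z$. Expanding gives

$$F_i(w+u)-F_i(w)=q_i+\langle v_i-\lambda u,r\rangle+\min_z\Big\{\langle v_i,z\rangle+\frac\lambda2\|z\|^2+D(z)\Big\}.$$

By Proposition 1, $\langle v_i-\lambda u,r\rangle=\langle\nabla F_i(w),u\rangle+\langle E_i,r\rangle$. Dropping $D$ proves the lower bound in (5). Taking $z=-u$ and using $q_i\le\langle v_i,u\rangle$ proves the upper bound.

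The first two bounds in (6) follow from $E_i=\int_0^1(\nabla^2f_i(w+tu)-\nabla^2f_i(w))u\,dt$. For the third, we use the argument behind the inequality of Glaeser (1963) for nonnegative functions. Let

$$B(a,z)=f_i(a+z)-f_i(a)-\langle\nabla f_i(a),z\rangle=\int_0^1(1-t)\langle\nabla^2f_i(a+tz)z,z\rangle\,dt.$$

For every $z$, convexity gives

$$\begin{aligned}0\le B(w+z,u)={}&q_i+\langle E_i,z\rangle+[B(w+u,z)-B(w,z)]\\&-\langle\nabla f_i(w+z)-\nabla f_i(w)-\nabla^2f_i(w)z,\,u\rangle\\ \le{}&q_i+\langle E_i,z\rangle+\rho\|u\|\|z\|^2,\end{aligned}$$

where the bracket and the following inner product are each at most $\frac\rho2\|u\|\|z\|^2$ in absolute value. Minimizing over $z$ yields $\|E_i\|^2\le4\rho\|u\|q_i$. ∎

## A.2 PROOF OF LEMMA 2

At the point $w$, put

$$A_i=\nabla^2f_i,\quad G_i=-\lambda r_i,\quad\bar G=\mathbb E_iG_i,\quad e_i=G_i-\bar G,\quad a_i=\nabla f_i-\nabla f,\quad g=\|\nabla F\|.$$

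With $V_G=\mathbb E_i\|e_i\|^2$, we have $\lambda^2R^2=\|\bar G\|^2+V_G$. Firm nonexpansiveness of the shared proximal map gives $\|e_i-e_j\|^2\le\langle e_i-e_j,a_i-a_j\rangle$. Averaging over pairs gives $V_G\le\mathbb E_i\langle e_i,a_i\rangle$, and hence

$$\mathbb E_i\|e_i-a_i\|^2\le V-V_G. \tag{10}$$

In particular, $V_G\le\gamma^2$. Proposition 1 gives $\bar G=\nabla F+\mathbb E_iA_iG_i/\lambda$, so $\|\bar G\|\le g+\lambda R/2$. Thus $\lambda^2R^2\le(g+\lambda R/2)^2+\gamma^2$, which implies the first two claims.

For (7), let $b=\mathbb E_iA_ia_i$. Since $\mathbb E_ia_i=0$, for every $u$ we have

$$\gamma^2\ge V(w+u)\ge V+2\mathbb E_i\langle a_i,\nabla f_i(w+u)-\nabla f_i(w)\rangle\ge V+2\langle b,u\rangle-\rho\gamma\|u\|^2.$$

Choosing $u=b/(\rho\gamma)$ gives $\|b\|^2\le\rho\gamma(\gamma^2-V)$. Next, Proposition 1 can be rearranged as

$$(\lambda I-\mathbb E_iA_i)\bar G=\lambda\nabla F+b+\mathbb E_i\Big[\Big(A_i-\frac{L+\mu}2I\Big)(e_i-a_i)\Big].$$

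By (10) and the Cauchy–Schwarz inequality,

$$\begin{aligned}(\lambda-L)\|\bar G\|&\le\lambda g+\sqrt{\rho\gamma}\sqrt{\gamma^2-V}+\tfrac{L-\mu}2\sqrt{V-V_G}\\&\le\lambda g+\sqrt{\rho\gamma+(L-\mu)^2/4}\,\sqrt{\gamma^2-V_G}.\end{aligned}$$

Put $p=\lambda-L$, so that $p\ge L$ and $\lambda\le2p$. If $\tau\le1$, then

$$\rho\gamma\le\mu(2p-\mu)=p^2-(p-\mu)^2\le p^2-(L-\mu)^2.$$

Therefore $\|\bar G\|\le2g+\sqrt{\gamma^2-V_G}$. The triangle inequality in $\mathbb R^2$ now gives $\lambda R\le2g+\gamma$. ∎

## A.3 PROOF OF THEOREM 1

(i) Let $g=\|\nabla F(w)\|$, $q=\mathbb E_iq_i\ge\frac\mu2\|u\|^2$ and $\mathcal E=(\mathbb E_i\|E_i\|^2)^{1/2}$. Smooth convexity gives $\|v_i\|^2\le2Lq_i\le\lambda q_i$. Using (5), Lemma 2 and $\mathcal E\le L\|u\|$, we get

$$F(w+u)-F(w)\ge\tfrac12q-g\|u\|-R(w)\mathcal E\ge\tfrac12q-2g\|u\|-2s\mathcal E.$$

By (6), the last term has the two bounds

$$2s\mathcal E\le2\kappa\mu s\|u\|,\qquad 2s\mathcal E\le4s\sqrt{\rho\|u\|q}\le\tfrac14q+16\rho s^2\|u\|.$$

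Since $\rho s\le\tau\mu$, it follows that

$$F(w+u)-F(w)\ge\frac\mu8\|u\|^2-\big(2g+16\mu s\min\{\tau,\kappa\}\big)\|u\|.$$

This proves coercivity. Minimizing the right side over $\|u\|$ proves (i).

(ii) We use the comparison with the Moreau envelope that underlies (Stella et al., 2017, Proposition 2.5). Convexity gives $F(w)\le J(w,\theta)$, and smoothness gives

$$J\big(w,(\theta_i(w))_i\big)\le F(w)+\tfrac L2R(w)^2. \tag{11}$$

Applying (11) at a minimizer of $F$ and using Lemma 2 yields $\min J\le F^*+\frac23Ls^2$, which proves (ii).

(iii) By (5) and (6),

$$F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\tfrac12(\lambda+\rho R(w))\|u\|^2.$$

Lemma 2 then shows that method (3) satisfies

$$F(w_k)-F(w_{k+1})\ge\Gamma(\|\nabla F(w_k)\|),\qquad\Gamma(g):=\frac{g^2}{2(\lambda+2\rho s+2\rho g/\lambda)}. \tag{12}$$

The function $\Gamma$ increases to infinity. Within $1+(F(w_0)-F^*)/\Gamma(\mu s\tau)$ rounds, some iterate has gradient norm at most $\mu s\tau$. By (i), its error is at most $648\tau^2\Delta$.

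For (4), use the squared norm $\|w\|^2+\mathbb E_i\|\theta_i\|^2$. It is at most $3\mathbb E_i\|\theta_i\|^2+2\mathbb E_i\|\theta_i-w\|^2$, so the smooth part of $J$ is $\mu/3$-strongly convex. That part is also $3\lambda$-smooth, and (4) is the proximal gradient step of length $1/(3\lambda)$ in this norm. Each round therefore multiplies $J-\min J$ by at most $1-\mu/(9\lambda)$.

By (11), the initial gap is at most $F(w_0)-F^*+\frac L2R(w_0)^2$. Inequality (12) and Lemma 2 bound $R(w_0)$ in terms of the stated quantities. Once the gap is at most $\kappa\Delta/3$, part (ii) gives error at most $\kappa\Delta$. ∎

## A.4 PROOF OF THEOREM 2

With $A_i=\nabla^2f_i(w)$, Taylor's theorem and (6) give

$$q_i\ge\tfrac12\langle A_iu,u\rangle-\tfrac\rho6\|u\|^3,\qquad\|v_i\|^2\le\|A_iu\|^2+\rho L\|u\|^3.$$

Also, $A_i-A_i^2/\lambda\succeq mI$, because $a-a^2/\lambda$ increases on $[0,\lambda/2]$. Thus Lemma 1 implies

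$$F(w+u)\ge F(w)+\langle\nabla F(w),u\rangle+\tfrac12\big(m-\rho R(w)-\rho\|u\|\big)\|u\|^2. \tag{13}$$

Put $\sigma=m-\rho s=m(1-\tau)>0$. By (7) and (13), every stationary point is a strict local minimizer.

Courant's mountain pass theorem states that a coercive $C^1$ function on $\mathbb R^d$ with two strict local minimizers has a stationary point that is not a local minimizer (Struwe, 2008, Chapter II, Theorem 1.1). Hence $F$ has only one stationary point, which is its global minimizer.

To prove (8), let $g=\|\nabla F(w)\|$ and suppose first that $g<\sigma^2/(16\rho)$. Then (7) gives $\rho R(w)\le\rho s+\sigma/4$. On the ball $\|u\|\le\sigma/(4\rho)$, inequality (13) becomes

$$F(w+u)\ge F(w)-g\|u\|+\tfrac\sigma4\|u\|^2.$$

The right side exceeds $F(w)$ on the boundary. The minimum over the ball is therefore interior, so it is the global minimum. This gives $F(w)-F^*\le g^2/\sigma$.

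If instead $g\ge\sigma^2/(16\rho)$, then $\mu s\tau\le\mu^2/\rho\le64g/(1-\tau)^2$. Theorem 1(i) gives $F(w)-F^*\le Cg^2/(\mu(1-\tau)^4)$. The two cases prove (8).

Finally, (8) and (12) give $\varepsilon_{k+1}\le\varepsilon_k-\Gamma(\sqrt{\nu\varepsilon_k})$. The rate follows from $\varepsilon_k\le\varepsilon_0$ and $2\rho s\le\lambda$. ∎

## A.5 PROOF OF LEMMA 3

Let $T(z)=\frac12x\|y\|^2-\frac16x^3$. Its Hessian

$$\nabla^2T(z)=\begin{pmatrix}-x&y^\top\\y&xI\end{pmatrix}$$

has eigenvalues $\pm\|z\|$, with any remaining ones equal to $x$. Hence $\|D^3T\|=1$, and $\|D^jT(z)\|\le\|z\|^{3-j}$ for $0\le j\le3$.

For small $\eta>0$, define the logarithmic cutoff $\chi_\eta(z)=\chi(\eta\log\|z\|)$, with $\chi_\eta(0)=1$. It satisfies

$$\|D^j\chi_\eta(z)\|\le C\eta\|z\|^{-j}\quad(j=1,2,3),\qquad|\partial_x\chi_\eta|\le C\eta|x|/\|z\|^2.$$

Set $\Phi_t=\chi_\eta T+\eta x\psi_t$. The product rule gives $\|D^3\Phi_t\|\le1+C\eta$. Since $\Phi_t$ is supported in $\|z\|\le e^{3/\eta}$, its first two derivatives are bounded by $C_\eta$.

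Using $|T|\le\frac12|x|\|z\|^2$, we obtain for small $\eta$

$$\tfrac12\|z\|^2-\partial_x(\chi_\eta T)=\tfrac12(1-\chi_\eta)\|z\|^2+\chi_\eta x^2-T\partial_x\chi_\eta\ge(\tfrac12-C\eta)x^2\ge0.$$

The left side vanishes on $\mathcal D$. Since $x\,\partial_x\psi_t\le0$, we conclude that

$$\tfrac12\|z\|^2-\partial_x\Phi_t\ge-\eta\psi_t,\qquad\text{with equality on }\mathcal D. \tag{14}$$

Let $a=1+\eta$ and $m_a=a(1-a/\lambda)$. For $\eta\le\delta/2$, we have $\frac12\le m_a\le(1+\eta)m$. With $w^{(1)}$ the first coordinate of $w$, define

$$\phi_t(w)=\frac{m_a\ell^3}{1-\eta}\Phi_t(w/\ell),\qquad f_\pm^t(w)=\frac a2\|w\|^2\pm\big((1-\eta)\lambda w^{(1)}+\phi_t(w)\big).$$

First fix $\eta\le\delta/2$, depending only on $\delta$, so small that (14) holds and

$$\|D^3\phi_t\|\le m(1+C\eta)\le m(1+\delta)\le\rho.$$

Next, $\|\nabla^2\phi_t\|\le C_\eta\ell$ and $\|\nabla\phi_t\|\le C_\eta\ell^2$. For small $\ell$, depending only on $\eta$, both are at most $\eta$. The Hessians of the losses then lie between $I$ and $(1+2\eta)I\preceq\kappa I$. The heterogeneity is at most $(1-\eta)\lambda+\eta\le\lambda$. Thus Assumption 1 holds, and (W2) follows from the disjointness of the $B_j$.

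Formula (2) gives

$$F^t(\ell z)+\tfrac12\lambda(1-\eta)^2=m_a\ell^2\big(\tfrac12\|z\|^2-\partial_x\Phi_t(z)\big)-\frac{\|\nabla\phi_t(\ell z)\|^2}{2\lambda}.$$

Put $H=m_a\eta\ell^2\ge\eta\ell^2/2$. The last term is at most $C_\eta\ell^4$ in absolute value, which is at most $H/10$ after decreasing $\ell$. Now (14) proves (W1). ∎

## A.6 PROOF OF LEMMA 4

**A convex building block.** Define $\vartheta$ on $[0,\infty)$ by $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''(r)=\min\{(r-1)_+,1\}$. With $r=\|z\|$, the Hessian of $\vartheta(\|z\|)$ is

$$\frac{\vartheta'(r)}rI+\Big(\vartheta''(r)-\frac{\vartheta'(r)}r\Big)\frac{zz^\top}{r^2}.$$

It lies between $0$ and $I$, vanishes for $r\le1$, is $C$-Lipschitz, and is at least $I/4$ for $r\ge2$.

Set $\omega_t(z)=\chi(\|z\|)\|z\|^2+\zeta\psi_t(z)\ge0$. Fix an absolute $\zeta>0$ so small that $\nabla^2\omega_t\succeq I$ and $\|\nabla\omega_t\|\le5$ for $\|z\|\le2$. For a large absolute constant $a\ge50$, let

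$$P(z)=\tfrac12x^2(a+\omega_t(z))+a\,\vartheta(\|z\|).$$

We claim that $P$ is convex. For $\|z\|\le2$, take a direction $u$ with first coordinate $\xi$. The second derivative of the first term along $u$ is

$$(a+\omega_t)\xi^2+2x\xi\langle\nabla\omega_t,u\rangle+\tfrac12x^2\langle\nabla^2\omega_tu,u\rangle\ge50\xi^2-10|x\xi|\|u\|+\tfrac12x^2\|u\|^2\ge0.$$

For $\|z\|\ge2$, the Hessian of $x^2\omega_t/2$ is bounded by an absolute constant independent of $a$. It is therefore dominated by $aI/4$ when $a$ is large. This proves the claim. With $a$ fixed, $\nabla^2P$ is bounded by $C$ and is $C$-Lipschitz.

Let $\varrho(z)=\min\{\operatorname{dist}(z,\mathcal D),1\}$. From $P\ge ax^2/2+a\vartheta(\|z\|)$ and $\operatorname{dist}(z,\mathcal D)\le|x|+(\|z\|-1)_+$, we get

$$P\ge c\varrho^3,\qquad\|z\|^2\le C(1+P). \tag{15}$$

Define $W=\frac12(\|z\|^2+a-\partial_x^2P)$. On $\mathcal D$ we have $P=0$ and $\partial_x^2P=a+\|z\|^2+\zeta\psi_t$. The function $W+\zeta\psi_t/2$ thus vanishes on $\mathcal D$. It is $C$-Lipschitz for $\|z\|\le2$ and is at least $-C$ everywhere. Hence

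$$W\ge-\tfrac\zeta2\psi_t-C\varrho,\qquad\text{with equality on }\mathcal D. \tag{16}$$

**The losses.** Let $\ell=\epsilon\sqrt K$, where $\epsilon$ is a small absolute constant chosen below. Take $K_0\ge2$ large enough that $\ell\ge1$. With $\mathbf e$ the first coordinate vector of $\mathbb R^d$, put

$$p(w)=4\ell^4P(w/\ell),\qquad f_\pm^t(w)=\tfrac12\|w\|^2\pm\tfrac\lambda2\langle\mathbf e,w\rangle+p(w\pm\mathbf e/2).$$

We have $0\preceq\nabla^2p\preceq C\ell^2I$, and $\nabla^2p$ is $C\ell$-Lipschitz. For small $\epsilon$,

$$C\ell^2\le\kappa/2\le\kappa-1,\qquad C\ell\le\tau/2\le\rho,$$

which proves (A2). Writing $n_\pm=\nabla p(w\pm\mathbf e/2)$, the heterogeneity is

$$\tfrac12\|\lambda\mathbf e+n_+-n_-\|\le\lambda/2+C\ell^2\le\lambda,$$

which proves (A3). For each client, the supports in (W2) lie in a common translate of the disjoint balls $\ell B_j$.

**The envelope.** Let $\mathbb E_\pm$ be the average over the two signs. By (2),

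$$F^t(w)+\frac\lambda8=\frac12\|w\|^2+\mathbb E_\pm\Big[p(w\pm\mathbf e/2)\mp\frac12\langle n_\pm,\mathbf e\rangle\Big]-\frac{\mathbb E_\pm\|w+n_\pm\|^2}{2\lambda}.$$

Taylor expansion about $w\pm\mathbf e/2$ shows that the bracket is within $C\ell$ of $p(w)-\frac18\langle\nabla^2p(w)\mathbf e,\mathbf e\rangle$.

Since $p$ is nonnegative and $C\ell^2$-smooth, $\|\nabla p\|^2\le C\ell^2p$. At $w=\ell z$, this and (15) give

$$\|w+n_\pm\|^2\le C\big(\|w\|^2+\ell^2p(w)+\ell^4\big)\le C\ell^4(1+\ell^2P(z)).$$

As $\ell^2/\lambda\le\epsilon^2$, we obtain

$$\Big|\frac{F^t(\ell z)+\lambda/8}{\ell^2}+\frac a2-W(z)-4\ell^2P(z)\Big|\le\frac C\ell+C\epsilon^2(1+\ell^2P(z)). \tag{17}$$

Choose $H=\zeta\ell^2/2$ and $b=-\lambda/8-a\ell^2/2$ in (W1). For small $\epsilon$, inequalities (15)–(17) give

$$\tfrac\zeta2(\widehat F_t+\psi_t)\ge c\ell^2\varrho^3-C\varrho-C(\ell^{-1}+\epsilon^2)\ge-C'(\ell^{-1}+\epsilon^2),$$

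where the last step minimizes over $\varrho\ge0$ and $C'$ is absolute. On $\mathcal D$, (16) and (17) give $\frac\zeta2|\widehat F_t+\psi_t|\le C(\ell^{-1}+\epsilon^2)$. Fixing $\epsilon$ small and then $K_0$ large proves (W1), with $H=\zeta\epsilon^2K/2$. ∎

## A.7 PROOF OF LEMMA 5

Let $p$ denote the logistic term. Then

$$0<p'<k\le\lambda,\qquad0<p''\le4k\le\kappa-1,\qquad|p'''|\le\frac{256k}{6\sqrt3}\le25k\le\rho.$$

The heterogeneity is $|\lambda-p'/2|\le\lambda$, so Assumption 1 holds. By (2),

$$F(x)+\frac\lambda2=\frac m2x^2+\frac12\Big[p+p'\Big(1-\frac{2x+p'}{2\lambda}\Big)\Big],\qquad F'(x)=m\Big(x+\frac{p'}2\Big)+\frac{p''}2\Big(1-\frac{x+p'}\lambda\Big).$$

At $x=-2k$ we have $p'=k/2$ and $p''=4k$, so $F'(-2k)\ge-\frac74k+2k>0$. By coercivity, the minimum of $F$ over $(-\infty,-2k]$ is attained at an interior point. At this local minimizer, $F+\lambda/2\ge2mk^2$.

At $x=-k/2$ we have $p\le\frac32k^2+k/16$, and hence $F+\lambda/2\le(\frac m8+\frac34)k^2+k$. Since $m\ge1/2$ and $k\ge16$, the local minimizer has error at least $\frac3{16}k^2-k\ge k^2/8$. ∎

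## A.8 PROOF OF THEOREM 3

We work under (9). Use Lemma 4 if $K=\min\{\tau^2,\kappa\}\ge K_0$, and Lemma 3 otherwise. This gives a well family of depth $H\ge c'_\delta K$, where $c'_\delta>0$ depends only on $\delta$ and $H$ is independent of $d$. Choose $c_\delta\le c'_\delta/4$, so that $\varepsilon\le H/4$. By (W1), every instance in the family has $F(0)-F^*\le1.2H$.

(i) For $t=\mathbf e_j$, condition (W1) gives $\widehat F_t(z_j)\le-0.9$, while $\widehat F_t\ge-0.1$ outside $B_j$. A successful output must therefore lie in $\ell B_j$.

Fix the random seed of an algorithm making at most $n$ queries, and run it on the instance $t=0$. Mark $j$ if a query to some client has its evaluation point in that client's $j$-th support from (W2). For a proximal query, the evaluation point means the returned point. Also mark $j$ if the output lies in $\ell B_j$. At most $n+1$ indices are marked.

For unmarked $j$, the instance $t=\mathbf e_j$ gives the same answers. This includes proximal queries, since the returned point still satisfies the optimality condition. The algorithm thus produces the same output and fails.

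Averaging over the seed and a uniform $j$ shows that some instance has success probability at most $(n+1)/M$. Hence $n\ge M/2-1=2^{d-2}-1$.

(ii) Take $t=(1,\frac12,\dots,\frac12)$. For $j\ge2$, we have $\widehat F_t(z_j)\le-0.4$ and $\widehat F_t\ge-0.1$ on the boundary of $B_j$. So $B_j$ contains an interior local minimizer, whose value is at least $-0.6$. Since $\widehat F_t(z_1)\le-0.9$, each of these $M-1$ local minimizers has error at least $0.3H>\varepsilon$.

(iii) If $\min\{\tau,\kappa\}\ge800$, use Lemma 5 and add $\frac12\|y\|^2$ to both losses. Otherwise the claim follows from (ii), after decreasing $c_\delta$ by an absolute factor. ∎
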